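\documentclass[english]{article}
\usepackage{amsthm,amsmath,amssymb,mathtools,stmaryrd,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Optic}{\mathbf{Optic}}
\newcommand{\TwoOptic}{\mathbf{2}\textbf{-}\mathbf{Optic}}
\newcommand{\FinStoch}{\mathbf{FinStoch}}
\newcommand{\Chan}{\mathbf{Chan}}
\newcommand{\Mat}{\mathsf{Mat}}
\newcommand{\get}{\mathsf{get}}
\newcommand{\upd}{\mathsf{put}}
\newcommand{\comp}{\fatsemi}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\tr}{tr}

\title{How much space does it take to rewrite an optic?}
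\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optic has many implementations, and any two are joined by a zigzag of
2-cells in the 2-category $\TwoOptic(\cC)$. In this paper we ask how much
memory the intermediate implementations need. For stochastic optics, residuals
with $m$ and $m'$ states can always be joined within $m+m'+1$ states, but a
zigzag of polynomial width may need $2^{m^{1/6-o(1)}}$ steps. For quantum
optics there is no bound in terms of the two residuals. We construct a channel
on an $n$-dimensional system with two qutrit implementations, differing by one
phase flip, such that every zigzag between them stores a quantum system of
dimension more than $n/20$. This holds however long the zigzag is and however
much classical memory it uses. It is optimal up to the constant, since
dimension $n$ suffices. A linear barrier can even separate two implementations
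with classical residuals. We deduce that an optimiser which follows 2-cells and
stays below the barrier can miss the least possible memory by an arbitrarily
large factor. The quantum proofs use a rank invariant built from dimension
expanders.
\end{abstract}

\tableofcontents

\section{Introduction}

Optics describe processes with a forward pass, a backward pass, and a memory,
the \emph{residual}, that connects the two \cite{Riley}. Over a cartesian
category they are lenses. Over quantum channels they are the one-slot combs of
quantum information theory (\cite{HC}, \cite[Thm.~2.11]{HW}).

The usual definition forgets which residual was used. Gavranovi\'c
\cite{Gav} argues that this choice matters to anyone who runs an optic, and
studies a 2-category $\TwoOptic(\cC)$ that remembers it (see also
\cite{Fibre}). Its 1-cells are implementations, the size of a residual is a
cost in space, and a 2-cell is read as a step of optimisation. Two
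implementations give the same optic exactly when a zigzag of such steps joins
them.

In this paper we look at the cost of the zigzag. The one supplied by the local
adjunction of \cite[Thm.~1]{Gav} passes through the lens, which stores the
entire input. It does so even if both endpoints store a single bit. Can the
detour be avoided?

We begin with classical optics, where it can. For polynomial and stochastic
maps it is enough to hold both residuals and one more unit of memory
(Prop.~\ref{prop:poly}, Thm.~\ref{thm:narrow}). The price is time. We show that
a zigzag of stochastic optics yields a monotone Boolean circuit, and that narrow
zigzags must therefore sometimes have stretched-exponential length
(Thm.~\ref{thm:long}). So the 2-cells have a space-time tradeoff of their own.

We then turn to quantum optics, where no amount of time helps. Our main result,
Thm.~\ref{thm:main}, gives two implementations of a channel on $q$ qubits that
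each store one qutrit, while every zigzag between them stores more than $q-5$
qubits at some point. Thm.~\ref{thm:ends} gives a similar barrier between two
implementations that store no qubits. Finally, Thm.~\ref{thm:traps} shows that
such a barrier can lie between a wasteful implementation and all of the good
ones.

Earlier work determines when a zigzag exists \cite{Riley,HC,HW}, or studies the
least memory of a single implementation \cite{BDPS}. The closest result we know
is by Yauk, Liu and Cirac \cite[Sec.~V]{YLC}. They find two matrix product
purifications of one state whose connecting unitary has Schmidt rank
exponential in the system size. A bound of that kind measures a conversion as a
whole and leaves room for a long sequence of narrow steps, which is just what
happens for stochastic optics. Our quantum bounds exclude narrow sequences of
every length. We know of no earlier lower bound of this kind.

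\subsection{Acknowledgements.}

Several tools are borrowed. Treating classical memory as free is the cost model
of \cite{BDPS}. Extracting a circuit from a proof is the method of feasible
interpolation \cite{Kra}, and the circuit lower bound we apply is due to
Cavalar, G\"o\"os, Riazanov, Sofronova and Sokolov \cite{Match}. Matching was
used to separate linear programs from monotone circuits in \cite{OP}. For
dimension expanders see \cite{LZ}; the dimension count that produces ours is
that of \cite{Sch,Rei}. The idea that a subadditive measure cannot cross a gap
created by expansion comes from width lower bounds for resolution \cite{BW}.

\subsection{Notation.}

Morphisms are composed left to right with $\comp$. Matrices, and linear
operators on spaces of matrices, are multiplied in the usual order. We write
$\Mat_n$ for the complex $n\times n$ matrices, with inner product
$\langle X,Y\rangle=\tr(X^*Y)$, and $e_i$ for the standard basis vectors. The
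norm $\|\cdot\|$ is the operator norm.

\section{Rewrites}

Fix a symmetric monoidal category $\cC$ with unit $I$, and objects $A,A',B,B'$.
All we need from $\TwoOptic(\cC)$ is its hom-category from $(A,A')$ to $(B,B')$.

\begin{definition}[{\cite[Sec.~5]{Gav}}]
An \emph{implementation} is a triple $(M,f,g)$ of a residual $M$, a forward
pass $f:A\to M\otimes B$ and a backward pass $g:M\otimes B'\to A'$. A
\emph{2-cell} $(M,f,g)\Rightarrow(M',f',g')$ is a morphism $r:M\to M'$ with
\[
  f\comp(r\otimes B)=f' \qquad\text{and}\qquad (r\otimes B')\comp g'=g .
\]
\end{definition}

A 2-cell takes the first piece $r$ of the backward pass and runs it at the end
of the forward pass. To put a cost on such moves, suppose each object has a
\emph{size}. The size of a finite set will be its cardinality, and the size of
$\R^m$ will be $m$.

\begin{definition}
A \emph{rewrite} of \emph{length} $L$ is a sequence of implementations
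$o_0,\dots,o_L$ with a 2-cell, in either direction, between each consecutive
pair. Its \emph{width} is the largest size of their residuals. Two
implementations are \emph{equivalent} if a rewrite joins them, that is, if they
are equal in $\Optic(\cC)$.
\end{definition}

All our lower bounds will have $B=I$. In that case the route through the lens
is available over any base.

\begin{lemma}\label{lem:lens}
Let $B=I$. Two implementations are equivalent if and only if they have the same
composite $\upd\coloneqq(f\otimes B')\comp g$. They are then joined by a
rewrite of length $2$ whose middle residual is $A$.
\end{lemma}

\begin{proof}
Every 2-cell preserves $\upd$, and $f$ is a 2-cell
$(A,\id_A,\upd)\Rightarrow(M,f,g)$.
\end{proof}

The question of this paper is: \textbf{are equivalent implementations with
small residuals joined by a rewrite of small width?}

\begin{remark}
For functions between finite sets the answer is yes, with no overhead. Delete
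the states of $M$ that are never stored, and then merge the states that induce
the same function $B'\to A'$. Neither step enlarges the residual, and the
result depends only on the optic.
\end{remark}

\section{Classical optics}

Other base categories offer no such normal form. We can instead keep both
residuals, and transfer the work from one to the other a piece at a time. The
first instance covers backpropagation, where the backward pass is linear in the
response $B'$.

\begin{proposition}\label{prop:poly}
Let $\cC$ be the cartesian category of the spaces $\R^m$ with either polynomial
or smooth maps. Consider equivalent implementations $o,o'$ with residuals
$\R^m,\R^{m'}$, whose backward passes are polynomials in the response with
coefficients depending on the residual. They are joined by a rewrite of width
at most $m+m'+1$.
\end{proposition}

\begin{proof}
Write the backward passes as $\sum_{j=1}^N\gamma_j(y)\phi_j(b')$ and
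$\sum_{j=1}^N\gamma'_j(y')\phi_j(b')$, where the $\phi_j$ are distinct products
of a monomial and a basis vector of $A'$. Since 2-cells preserve the underlying
lens, the forward passes are pairs $(p,\get)$ and $(p',\get)$ with
$p\comp\gamma_j=p'\comp\gamma'_j$ for all $j$.

Let $o_j$ store $(p(a),p'(a))$, and use the coefficients $\gamma'_l(y')$ for
$l\le j$ and $\gamma_l(y)$ for $l>j$. The projections are 2-cells
$o_0\Rightarrow o$ and $o_N\Rightarrow o'$. Let $\hat o_j$ be like $o_j$,
except that it also stores the $j$th coefficient and reads it from there. The
maps sending $(y,y')$ to $(y,y',\gamma_j(y))$ and to $(y,y',\gamma'_j(y'))$ are
2-cells $o_{j-1}\Rightarrow\hat o_j\Leftarrow o_j$.
\end{proof}

Now let $\FinStoch$ be the category of nonempty finite sets and stochastic
maps. Here the number of pieces can be bounded without reference to
$A,A',B,B'$.

\begin{theorem}\label{thm:narrow}
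Let $o,o'$ be equivalent implementations over $\FinStoch$ with residuals of
sizes $m,m'$. For every integer $s\ge1$ they are joined by a rewrite of width
at most $m+m'+s$ and length at most $2\lceil 2^{m+m'}/s\rceil+2$.
\end{theorem}

\begin{proof}
Write $o=(M,f,g)$ and $o'=(M',f',g')$. Let $P$ be the polytope of pairs $(x,y)$
of probability distributions on $M$ and $M'$ with
\begin{equation}\label{eq:polytope}
  \sum_i x_i\,g(a'|i,b')=\sum_j y_j\,g'(a'|j,b')\qquad\text{for all }a',b'.
\end{equation}
It is an affine slice of the nonnegative orthant, so a vertex is determined by
its support. Its set $N$ of vertices $v=(x^v,y^v)$ therefore has at most
$2^{m+m'}$ elements.

Every 2-cell preserves $\mu(b|a)\coloneqq\sum_i f(i,b|a)$ and
$\sum_i f(i,b|a)g(a'|i,b')$. So when $\mu(b|a)>0$, the pair
$(f(\cdot,b|a),f'(\cdot,b|a))/\mu(b|a)$ lies in $P$. Write it as a convex
combination $\sum_v\theta(v|a,b)\,v$. The map
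$\mu(b|a)\theta(v|a,b)$, taken to be zero when $\mu(b|a)=0$, is a stochastic map
$A\to N\times B$. Every forward pass below begins by sampling $(v,b)$ from it.

Split $N$ into blocks $N_1,\dots,N_t$ of size at most $s$, with
$t=\lceil|N|/s\rceil$. For $0\le j\le t$, let $o_j$ have residual
$M\sqcup M'$. It stores a sample of $y^v$ if $v\in N_1\cup\dots\cup N_j$, and a
sample of $x^v$ otherwise. Its backward pass is $g$ on $M$ and $g'$ on $M'$.
The inclusions are 2-cells $o\Rightarrow o_0$ and $o'\Rightarrow o_t$.

Let $\hat o_j$ have residual $M\sqcup M'\sqcup N_j$. It acts like $o_j$, except
that for $v\in N_j$ it stores $v$ itself. On such a state its backward pass is
the common value of the two sides of \eqref{eq:polytope}. Sending $v$ to $x^v$,
or to $y^v$, gives 2-cells $o_{j-1}\Leftarrow\hat o_j\Rightarrow o_j$.
\end{proof}

\subsection{Can a rewrite be both narrow and short?}

Thm.~\ref{thm:narrow} offers a choice between exponential length and
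exponential width. To show that some such choice is forced we use
\cite[Thm.~1]{Match}: \emph{a circuit of binary AND and OR gates that decides
whether a subgraph of $K_{n,n}$ contains a perfect matching has size at least
$2^{n^{1/3-o(1)}}$.}

\begin{theorem}\label{thm:long}
For every $n$ there are equivalent implementations over $\FinStoch$, with
residuals of size $n^2+1$, such that every rewrite between them of length $L$
and width $S$ satisfies $LS^2\ge 2^{n^{1/3-o(1)}}$.
\end{theorem}

\begin{proof}
Let $A$ be the set of perfect matchings $\pi$ of $K_{n,n}$. Let $B'$ be the set
of pairs $(U,V)$ of sets of left and right vertices with $|U|=|V|+1$. Put $B=I$
and $A'=\{0,1\}$. In both implementations the residual consists of the $n^2$
edges and a symbol $\star$, and the forward pass stores a uniformly random
element of $\pi\cup\{\star\}$.

The backward pass of $o$ returns $1$ exactly on the edges in $U\times V^c$. That
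of $o'$ returns $1$ exactly on $\star$ and the edges in $U^c\times V$. The two
are equivalent by Lemma~\ref{lem:lens}, because
\[
  |\pi\cap(U\times V^c)|-|\pi\cap(U^c\times V)|=|U|-|V|=1 .
\]

Let $\Gamma_{U,V}$ be the graph of all edges outside $U\times V^c$. A
\emph{labelling} of an implementation $(M,f,g)$ assigns to each $i\in M$ a
monotone Boolean function $C_i$ of graphs, such that
\[
  f(i|\pi)>0\implies C_i(\pi)=1,\qquad
  g(1|i,U,V)>0\implies C_i(\Gamma_{U,V})=0 .
\]
We label $o$ by giving each edge its own variable and giving $\star$ the
constant $1$.

Labellings cross a 2-cell $r:(M,f,g)\Rightarrow(M',f',g')$ in both directions,
by
\[
  C'_j\coloneqq\bigvee_{i:\,r(j|i)>0}C_i
  \qquad\text{and}\qquad
  C_i\coloneqq\bigwedge_{j:\,r(j|i)>0}C'_j .
\]
In the first formula, $f'(j|\pi)>0$ forces $f(i|\pi)>0$ for some $i$ in the
disjunction, and $g'(1|j,U,V)>0$ forces $g(1|i,U,V)>0$ for all of them. In the
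second, $f(i|\pi)>0$ forces $f'(j|\pi)>0$ for all $j$ in the conjunction, and
$g(1|i,U,V)>0$ forces $g'(1|j,U,V)>0$ for one of them.

A rewrite thus gives a labelling of $o'$ computed with at most $LS^2$ binary
gates. The label of $\star$ accepts every perfect matching and rejects every
$\Gamma_{U,V}$. By Hall's theorem, a graph with no perfect matching is contained
in some $\Gamma_{U,V}$. So this label is the perfect matching function.
Eliminating constants adds no gates, and the quoted bound applies.
\end{proof}

\subsection{What did we rely on?}

The rewrite of Thm.~\ref{thm:narrow} inspects its input and treats a few cases
differently from the others. A quantum process cannot in general do that
without disturbing the input. To turn this into an obstruction we need a
process from which no small piece can be split off. Linear algebra provides
one.

\section{Algebraic interlude: dimension expanders}

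A family of $k$ matrices can enlarge the dimension of a subspace by a factor of
at most $k$. We want families that come close to this on every small subspace.

\begin{definition}
A $k$-tuple $(T_m)$ of complex $n\times\ell$ matrices is a
\emph{$(\lambda,z_0)$-expander} if
\[
  \dim\sum_m T_mV>(k-\lambda)\dim V
\]
for every subspace $V\subseteq\CC^\ell$ with $0<\dim V\le z_0$.
\end{definition}

\begin{lemma}\label{lem:exist}
\leavevmode
\begin{enumerate}
\item[(a)] Let $k\ge3$ and $n\ge20k$. There is a
$\big(\frac54,\frac{n}{5(k-2)}\big)$-expander $T_0,\dots,T_{k-1}$ of Hermitian
matrices in $\Mat_n$ such that $T_0=1$, $\tr(T_mT_l)=n\delta_{ml}$, and the
vectors $T_me_1$ are linearly independent.
\item[(b)] Let $n=3\ell$. The $\big(\frac5{12},\frac n{45}\big)$-expanders are
dense among the $9$-tuples of $n\times\ell$ matrices.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:exist}.
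\end{proof}

A \emph{block matrix} is a finite rectangular array $[K_{ji}]$ of matrices of
one shape. Its rank is the rank of the assembled matrix. A linear map on
matrices acts on a block matrix block by block. The next lemma limits the
cancellation in a sum built from expanders, whatever the number of blocks.

\begin{lemma}\label{lem:rank}
Let $(P_m)$ and $(Q_m)$ be $(\lambda,z_0)$-expanders, each consisting of $k$
matrices of shape $n\times\ell$. Let $(Z_m)$ be $k$ block matrices of the same
shape, with blocks in $\Mat_\ell$ and not all zero. Suppose that their columns
together span a space of dimension at most $z\le z_0$, and that so do their
rows. Then
\[
  \rk\sum_m P_mZ_mQ_m^*>\sum_m\rk Z_m-2\lambda z .
\]
\end{lemma}

\begin{proof}
Let $V\subseteq(\CC^\ell)^p$ be the span of the columns, and let
$W=\sum_mP_mV\subseteq(\CC^n)^p$. Let $V_j$ consist of the $j$th components of
those vectors of $V$ whose earlier components vanish, and define $W_j$ in the
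same way. Then $\dim V=\sum_j\dim V_j$, $\dim W=\sum_j\dim W_j$ and
$W_j\supseteq\sum_mP_mV_j$. Hence $\dim W>(k-\lambda)\dim V$. The surjection
$V^k\to W$ given by $(v_m)\mapsto\sum_mP_mv_m$ therefore has a kernel of
dimension less than $\lambda z$.

Write $Z_m=X_mY_m^*$, where $X_m$ and $Y_m$ each have $\rk Z_m$ linearly
independent columns. Put the matrices $P_mX_m$ side by side to form $X$, and the
matrices $Q_mY_m$ to form $Y$. We have just shown that $\dim\ker X<\lambda z$,
and the same argument applies to $Y$. Both have $\sum_m\rk Z_m$ columns, and
our sum is $XY^*$. Sylvester's rank inequality finishes the proof.
\end{proof}

\section{Quantum optics}

Let $\Chan$ be the category of algebras $M=\bigoplus_x\Mat_{d_x}$, with finitely
many summands, and completely positive trace-preserving maps. The index $x$ is
classical memory and the summand $\Mat_{d_x}$ is quantum memory. The
\emph{size} of $M$ is $\sum_xd_x$, and its \emph{quantum size} is $\max_xd_x$.
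Objects of quantum size $1$ are called \emph{classical}, and they form a copy of
$\FinStoch$.

The \emph{quantum width} of a rewrite is the largest quantum size of its
residuals. It charges nothing for classical memory, so lower bounds on it are
also lower bounds on width.

Recall from \cite{Choi} that a completely positive map between matrix algebras
has the form $\rho\mapsto\sum_iK_i\rho K_i^*$. The map determines, and is
determined by, its \emph{Choi operator}
$X\mapsto\sum_i\langle K_i,X\rangle K_i$. The range of this operator is the span
of the Kraus operators $K_i$, which we call the \emph{Kraus space}. The Kraus
space of a sum of maps is the sum of their Kraus spaces. That of a composite is
spanned by products.

\subsection{An invariant of narrow rewrites}

Take $A=A'=\Mat_n$ and $B=B'=I$. An implementation is then a factorisation of a
channel through some $M=\bigoplus_x\Mat_{d_x}$. Its passes have components
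$f_x$ and $g_x$, with Kraus spaces
\[
  \cF_x\subseteq\CC^{d_x\times n}\qquad\text{and}\qquad
  \cG_x\subseteq\CC^{n\times d_x}.
\]
If $d_x$ is small, products $GF$ of their elements have small rank. We will ask
whether the rank stays small after a linear change of coordinates.

\begin{definition}
Let $\Lambda:\Mat_n\to\Mat_{n'}$ be linear, and let $S,c>0$. We say that
$\Lambda$ has an \emph{$(S,c)$-gap} if no block matrix $K$ satisfies both
\[
  \rk K\le S\qquad\text{and}\qquad c<\rk\Lambda(K)\le2c .
\]
For subspaces $\cG\subseteq\CC^{n\times d}$ and $\cF\subseteq\CC^{d\times n}$
with finite spanning families $(G_j)$ and $(F_i)$, put
\[
  \nu(\cG,\cF)\coloneqq\rk\,[\Lambda(G_jF_i)]_{j,i}.
\]
The pair $(\cG,\cF)$ is \emph{tame} if $\nu(\cG,\cF)\le c$. An implementation is
\emph{tame for $\Lambda$} if all of its pairs $(\cG_x,\cF_x)$ are tame.
\end{definition}

Taking linear combinations of the $G_j$, or of the $F_i$, multiplies the block
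matrix on the left or on the right. So $\nu$ does not depend on the spanning
families and is monotone in each argument. In particular
$\rk\Lambda(GF)\le\nu(\cG,\cF)$ for all $G\in\cG$ and $F\in\cF$. Concatenating
spanning families shows that $\nu$ is subadditive in each argument.

\begin{proposition}\label{prop:invariant}
Suppose $\Lambda$ has an $(S,c)$-gap. If one end of a rewrite of quantum width
at most $S$ is tame for $\Lambda$, then so is the other.
\end{proposition}

\begin{proof}
Let $d\le S$, and suppose $(\cG,\cF_1)$ and $(\cG,\cF_2)$ are tame. By
subadditivity $\nu(\cG,\cF_1+\cF_2)\le2c$. The corresponding block matrix
$[G_jF_i]$ factors through $\CC^d$, so its rank is at most $S$. The gap improves
the bound from $2c$ to $c$. By induction and monotonicity, a pair
$(\cG,\sum_a\cF_a)$ is tame if and only if every $(\cG,\cF_a)$ is tame. The same
holds for sums in the first argument.

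Now take a 2-cell $r:(M,f,g)\Rightarrow(M',f',g')$ of the rewrite, with
components $r_{xy}$. Its equations are $f'_y=\sum_xf_x\comp r_{xy}$ and
$g_x=\sum_yr_{xy}\comp g'_y$. With $E$ ranging over Kraus operators of $r_{xy}$,
they give
\[
  \cF'_y=\sum_{x,E}E\cF_x\qquad\text{and}\qquad\cG_x=\sum_{y,E}\cG'_yE .
\]
So the source is tame exactly when all pairs $(\cG'_yE,\cF_x)$ are, and the
target is tame exactly when all pairs $(\cG'_y,E\cF_x)$ are. These conditions
agree, since $(GE)F=G(EF)$.
\end{proof}

The gap resets the bound to $c$ after each addition. This is why neither the
length of the rewrite nor its classical memory plays any role.

\subsection{Two ways to store a qutrit}\label{subsec:qutrit}

We carry out the construction for any $k\ge3$, $n\ge20k$ and $\eps>0$. Take the
matrices $T_m$ of Lemma~\ref{lem:exist}(a), and put
$\Theta=(1+\eps^2\sum_{m\ge1}T_m^2)^{-1/2}$. Define operators on $\Mat_n$ by
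\[
  H(Z)=\sum_{m\ge1}T_mZT_m,\qquad
  \Phi_\pm=1\pm\ii\eps H,\qquad
  R(Z)=\frac{Z\Theta}{\sqrt n},\qquad
  \Psi_\pm=R\Phi_\pm .
\]
The operators $H$ and $R$ are self-adjoint. So $\Phi_\pm$ is invertible and
$\Phi_\pm^*=\Phi_\mp$. The operator $R$ is invertible and preserves the rank of
block matrices.

Write $|0\rangle,\dots,|k-1\rangle$ for the basis of $\CC^k$. Put
$\omega_0^\pm=1$, and $\omega_m^\pm=\pm\ii\eps$ for $m\ge1$. For
$1\le i,j\le n$ let
\[
  F_i^\pm=\sum_m\omega_m^\pm\,|m\rangle\,e_i^*T_m\Theta,\qquad
  G_j=\frac1{\sqrt n}\sum_mT_me_j\langle m| .
\]
The choice of $\Theta$ gives $\sum_i(F_i^\pm)^*F_i^\pm=1$, and
$\tr(T_mT_l)=n\delta_{ml}$ gives $\sum_jG_j^*G_j=1$. So these are Kraus
operators of channels $f_\pm:\Mat_n\to\Mat_k$ and $g:\Mat_k\to\Mat_n$. Set
\[
  o_\pm\coloneqq(\Mat_k,f_\pm,g).
\]
The two differ by one gate on the residual: $F_i^-=DF_i^+$ for the phase flip
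$D=\mathrm{diag}(1,-1,\dots,-1)$.

The gate has no observable effect. Indeed
\begin{equation}\label{eq:products}
  G_jF_i^\pm=\Psi_\pm(e_je_i^*),
\end{equation}
and the $e_je_i^*$ form an orthonormal basis of $\Mat_n$. So the Choi operator
of $f_\pm\comp g$ is
\begin{equation}\label{eq:choi}
  \Psi_\pm\Psi_\pm^*=R(1+\eps^2H^2)R ,
\end{equation}
which is the same for both signs. Call this channel $h$. By
Lemma~\ref{lem:lens}, a rewrite of width $n$ removes the gate. We now show that
one cannot do much better.

\begin{theorem}\label{thm:main}
Every rewrite between the equivalent implementations $o_+$ and $o_-$ has
quantum width greater than $n/20$. In particular, for every $n\ge60$ there is a
channel on $\Mat_n$ with two implementations that have residual $\Mat_3$ and
are joined by no rewrite of quantum width at most $n/20$.
\end{theorem}

Put $c=n/(10(k-2))$, and note that $c>1$. The proof rests on three properties
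of $\Phi_\pm$.

\begin{lemma}\label{lem:phi}
For either sign:
\begin{enumerate}
\item[(a)] every block matrix $Z$ with $0<\rk Z\le2c$ satisfies
\[
  \rk\Psi_\pm(Z)=\rk\Phi_\pm(Z)>(k-\tfrac52)\rk Z;
\]
\item[(b)] $\Psi_\pm^{-1}$ has an $(n/20,c)$-gap;
\item[(c)] some $X\in\Mat_n$ of rank one has $\rk\Phi_\pm^{-1}(X)>2c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Lemma~\ref{lem:rank} with $P_m=Q_m=T_m$, $Z_m=\omega_m^\pm Z$ and
$z=\rk Z$.

For (b), note that $k-\frac52\ge\frac12(k-2)$. So $c<\rk Z\le2c$ implies
$\rk\Psi_\pm(Z)>\frac12(k-2)c=n/20$.

Suppose (c) fails. Then (a) gives $\rk\Phi_\pm^{-1}(X)<2$ for every $X$ of rank
one. So $\Phi_\pm^{-1}$ maps the irreducible variety $\Sigma$ of matrices of
rank at most one into itself. The image is a closed subvariety of the same
dimension, and so equals $\Sigma$. Hence $\Phi_\pm(\Sigma)=\Sigma$. But
$\Phi_\pm(e_1e_1^*)=\sum_m\omega_m^\pm(T_me_1)(T_me_1)^*$ has rank $k$.
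\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Take $\Lambda=\Psi_+^{-1}$. By \eqref{eq:products}, the block matrix that
computes $\nu$ for $o_+$ is $[e_je_i^*]_{j,i}$. It is a column times a row, so
it has rank one and $o_+$ is tame.

Take $X$ from Lemma~\ref{lem:phi}(c) for the sign $+$. Since $X$ has rank one,
\eqref{eq:products} gives $G$ and $F$ in the Kraus spaces of $g$ and $f_-$ with
$GF=\Psi_-(X)$. As $\Phi_-=2-\Phi_+$, we get
\[
  \Lambda(GF)=\Phi_+^{-1}\Phi_-(X)=2\Phi_+^{-1}(X)-X .
\]
This has rank greater than $2c-1>c$, so $o_-$ is not tame. The claim follows
from Lemma~\ref{lem:phi}(b) and Prop.~\ref{prop:invariant}.
\end{proof}

\subsection{What if both residuals are classical?}

One might hope that Thm.~\ref{thm:narrow} survives when only the inputs and
outputs are quantum. It does not. We need an explicit form of the known fact
that states near the maximally mixed state are separable \cite{ZHSL}.

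\begin{lemma}\label{lem:near}
Let $\alpha_a,\beta_a\in\Mat_n$, for $1\le a\le N$, be Hermitian, with
$\tr\beta_a=0$ and $\|\alpha_a\|\|\beta_a\|<1/(nN)$. The map
\[
  \rho\mapsto\frac{\tr\rho}{n}\,1+\sum_a\tr(\alpha_a\rho)\beta_a
\]
has an implementation with a classical residual of size $2N$, in which every
$\cF_x$ is $\CC^{1\times n}$ and every $\cG_x$ is $\CC^{n\times1}$.
\end{lemma}

\begin{proof}
Rescale each pair so that $\|\alpha_a\|<1/N$ and $\|\beta_a\|<1/n$. Measure with
the effects $(1\pm N\alpha_a)/(2N)$, store $(a,\pm)$, and prepare the state
$\frac1n1\pm\beta_a$. The cross terms cancel in the sum over signs. All effects
and states are positive definite, so the Kraus spaces are full.
\end{proof}

\begin{theorem}\label{thm:ends}
Let $n\ge540$ be divisible by $3$. There is a channel on $\Mat_n$ with two
implementations, having classical residuals of sizes $9$ and $36$, such that
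every rewrite between them has quantum width greater than $n/540$.
\end{theorem}

\begin{proof}
Let $n=3\ell$, and let $J_1,J_2,J_3:\CC^\ell\to\CC^n$ be the inclusions of the
three coordinate blocks. For $m=(a,b)\in\{1,2,3\}^2$ put
$P_m^0=J_a/\sqrt\ell$ and $Q_m^0=J_b/\sqrt3$. By Lemma~\ref{lem:exist}(b) there
are $(\frac5{12},\frac n{45})$-expanders $(P_m)$ and $(Q_m)$ arbitrarily close
to these tuples.

Rescale each $P_m$, and multiply all the $Q_m$ on the left by
$(\sum_mQ_mQ_m^*)^{-1/2}$, so that the $\beta_m=P_mP_m^*$ are states and the
$\alpha_m=Q_mQ_m^*$ sum to $1$. This preserves expansion, and the tuples remain
as close as we like to $(P_m^0)$ and $(Q_m^0)$. Let $o$ measure with the effects
$\alpha_m$, store $m$, and prepare $\beta_m$.

The unperturbed effects $\alpha_m^0$ and states $\beta_m^0$ give the channel
$\rho\mapsto\frac{\tr\rho}{n}1$. The channel of $o$ differs from it by
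\[
  \sum_m\tr\big((\alpha_m-\alpha_m^0)\rho\big)\big(\beta_m-\tfrac1n1\big)
  +\sum_m\tr(\alpha_m^0\rho)(\beta_m-\beta_m^0).
\]
For a small enough perturbation, Lemma~\ref{lem:near} with $N=18$ gives a second
implementation $o'$ of this channel.

On block-diagonal matrices with nine blocks $Z_m\in\Mat_\ell$, consider the map
$\bigoplus_mZ_m\mapsto\sum_mP_mZ_mQ_m^*$. It is a bijection onto $\Mat_n$ for
the unperturbed tuples, and hence for a small perturbation. Let $\Lambda$ be its
inverse. For a block matrix $K$, permuting rows and columns turns $\Lambda(K)$
into a direct sum of nine block matrices $Z_m$. Lemma~\ref{lem:rank} with
$z=\sum_m\rk Z_m$ gives
\begin{equation}\label{eq:sixth}
  0<\rk\Lambda(K)\le n/45\quad\implies\quad\rk K>\tfrac16\rk\Lambda(K).
\end{equation}
So $\Lambda$ has an $(n/540,n/90)$-gap.

For the $m$th state of $o$, the products of Kraus operators are
$P_me_je_i^*Q_m^*$. The map $\Lambda$ sends them to $e_je_i^*$ in the $m$th
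summand, so $\nu=1$ and $o$ is tame. For each state of $o'$ we have
$\nu=\rk\Lambda(\Omega)$, where $\Omega=[e_je_i^*]_{1\le j,i\le n}$ has rank
one. The blocks of $\Omega$ span $\Mat_n$, so all nine summands of
$\Lambda(\Omega)$ are nonzero and $\nu\ge9$. If $o'$ were tame,
\eqref{eq:sixth} would give $1>9/6$. Now apply Prop.~\ref{prop:invariant}.
\end{proof}

\subsection{Can an optimiser get stuck?}

An optimiser has no prescribed target, and is content to reach any cheap
implementation. We show that all of the cheap ones can lie behind the barrier,
whether cost means quantum size or total size. Call an implementation
\emph{$S$-reachable} from $o$ if a rewrite of quantum width at most $S$ joins it
to $o$.

\begin{theorem}\label{thm:traps}
\leavevmode
\begin{enumerate}
\item[(a)] Let $k\ge4$ and $n\ge20k$. Some channel on $\Mat_n$ has an
implementation with a classical residual, and also an implementation $o$ with
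residual $\Mat_k$, such that every implementation $(n/20)$-reachable from $o$
has a residual of quantum size at least $k-2$.
\item[(b)] Let $t\ge1$ and $n\ge\max(60,2t^2)$. Some optic
$(\CC^t\otimes\Mat_n,\Mat_n)\to(I,\CC^t)$, where $\CC^t$ is the classical object
of size $t$, has an implementation with a residual of size $3$. It also has an
implementation $o$ with a residual of size $3t$, such that every implementation
$(n/20)$-reachable from $o$ has a residual of size greater than $\sqrt t/5$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), take $o=o_+$. As $\eps\to0$, the channel $f_+$ tends to
$f_0(\rho)=\tr(\rho)|0\rangle\langle0|$. Fix a basis $\tau_1,\dots,\tau_{k^2-1}$
of the traceless Hermitian matrices in $\Mat_k$. Then
$(f_+-f_0)(\rho)=\sum_a\tr(\alpha_a\rho)\tau_a$ with Hermitian $\alpha_a$ tending
to $0$. The channel $g$ does not depend on $\eps$, and
$g(|0\rangle\langle0|)=\frac1n1$. So for small $\eps>0$, Lemma~\ref{lem:near}
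with $\beta_a=g(\tau_a)$ implements $h$ with a classical residual.

Every $(n/20)$-reachable implementation is tame for $\Psi_+^{-1}$. Since
$h\ne0$, it has some $G\in\cG_x$ and $F\in\cF_x$ with $GF\neq0$. Then
$0<\rk\Psi_+^{-1}(GF)\le c$, and Lemma~\ref{lem:phi}(a) gives
$d_x\ge\rk GF>k-\frac52$.

For (b), take $k=3$ and $\eps=1$. The forward pass of $o$ receives a label
$u\in\{1,\dots,t\}$ and a state $\rho$, and stores $u$ and $f_+(\rho)$. The
backward pass receives a label $w$. It applies the phase flip $D$ if $u=w$, then
discards both labels and applies $g$. The output is always $h(\rho)$. By
Lemma~\ref{lem:lens}, $o$ is equivalent to the implementation that ignores the
labels and stores one qutrit. The lower bound is proved in
Appendix~\ref{app:traps}.
\end{proof}

In (b) the label is stored only to control a gate that has no observable
effect. A narrow rewrite cannot remove the gate, and as a result it cannot free
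the memory either.

\subsection{What remains open?}

Our lower bounds concern exact equality, as does the definition of an optic. We
make no claim about approximate rewriting. The quantum examples come from
generic matrices, and it would be good to have explicit ones.

Two boundary cases are left. The first is that of two residuals $\Mat_2$. The
factor $k-\frac52$ in Lemma~\ref{lem:phi} is then negative, and we do not know
whether bounded width suffices. The second is that of smooth optics whose
backward passes depend arbitrarily on the response. There the proof of
Prop.~\ref{prop:poly} would have infinitely many coefficients to transfer.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:exist}}\label{app:exist}

Fix $k,n,\ell$, and integers $0\le z\le\ell$ and $0\le w\le n$. Consider triples
$(V,W,(T_m))$ with $V\subseteq\CC^\ell$ of dimension $z$, $W\subseteq\CC^n$ of
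dimension $w$, and $T_mV\subseteq W$ for all $m$. They form a vector bundle over
a product of two Grassmannians, of total dimension
\[
  z(\ell-z)+w(n-w)+kn\ell-kz(n-w).
\]
Its image in the space of tuples is Zariski closed, because Grassmannians are
projective. The image is a proper subset whenever the displayed number is less
than $kn\ell$. Remove the images for all such $(z,w)$. What is left is a
nonempty Zariski open set $\mathcal U$, invariant under left multiplication by
$\mathrm{GL}_n$. For a tuple in $\mathcal U$ and any subspace $V$, the numbers
$z=\dim V$ and $w=\dim\sum_mT_mV$ satisfy
\begin{equation}\label{eq:euler}
  (kz-w)(n-w)\le z(\ell-z).
\end{equation}

For (b), let $k=9$, $\ell=n/3$ and $0<z\le n/45$. Then $w\le9z\le n/5$, so
\eqref{eq:euler} gives $(9z-w)\cdot4n/5<zn/3$. That is, $9z-w<5z/12$. Every
tuple in the dense set $\mathcal U$ is therefore an expander.

For (a), let $\ell=n$ and $0<z\le n/(5(k-2))$, so that $(20k-40)z\le4n$. If
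$w\le(k-\frac54)z$, then
\begin{align*}
  (kz-w)(n-w)-z(n-z)
  &\ge\tfrac54z\big(n-(k-\tfrac54)z\big)-z(n-z)\\
  &=\tfrac{z}{16}\big(4n-(20k-41)z\big)>0 ,
\end{align*}
contrary to \eqref{eq:euler}. So again every tuple in $\mathcal U$ is an
expander.

Some tuple in $\mathcal U$ has $T_0$ invertible. By invariance, $\mathcal U$
meets the affine space of tuples with $T_0=1$. Linear independence of the
$T_me_1$ is another nonempty Zariski open condition on that space. The Hermitian
tuples are Zariski dense in it, because a real basis of the Hermitian matrices
is a complex basis of $\Mat_n$. So some Hermitian tuple satisfies both
conditions.

Finally, apply Gram--Schmidt for the real inner product $\frac1n\tr(XY)$,
starting from $T_0=1$. This is an invertible real linear change of the tuple. It
preserves Hermiticity, the spaces $\sum_mT_mV$, and the independence of the
$T_me_1$. \qed

\subsection{The lower bound in Thm.~\ref{thm:traps}(b)}\label{app:traps}

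We use the notation of Subsection~\ref{subsec:qutrit} with $k=3$, so that
$c=n/10$. Let $p$ be $(n/20)$-reachable from $o$, with residual
$\bigoplus_x\Mat_{d_x}$ of size $s$. We build a $t\times t$ array of matrices
whose total rank is controlled by $s$, but whose diagonal entries have much
larger rank than the others.

\paragraph{Fixing the labels.}
Feeding fixed labels $u$ and $w$ to the two passes of $p$ gives an
implementation $p^{uw}$ of $h$. This operation preserves residuals and 2-cells.
In $o^{uw}$ only the summand $u$ has a nonzero forward Kraus space. The products
there are $G_jF_i^+$ if $u\ne w$, and $G_jDF_i^+=G_jF_i^-$ if $u=w$. By
\eqref{eq:products}, $o^{uw}$ is tame for $\Psi_+^{-1}$ if $u\ne w$, and for
$\Psi_-^{-1}$ if $u=w$. By Prop.~\ref{prop:invariant}, so is $p^{uw}$.

Choose Kraus operators $F^u_{x,i}$ for the forward pass of $p$ with label $u$,
and $G^w_{x,j}$ for its backward pass with label $w$. Put
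\[
  Z^{uw}_{x,ji}=\Psi_\pm^{-1}(G^w_{x,j}F^u_{x,i}),
\]
with the sign $+$ if $u\neq w$ and $-$ if $u=w$. By tameness the block matrix
$Z_x^{uw}=[Z^{uw}_{x,ji}]_{j,i}$ has rank at most $c$. Its image under
$\Psi_\pm$ has rank at most $d_x$. So Lemma~\ref{lem:phi}(a) gives
\begin{equation}\label{eq:small}
  \rk Z_x^{uw}\le2d_x .
\end{equation}

\paragraph{The array.}
By Lemma~\ref{lem:phi}(c) there is $X=ba^*$ with $\rk\Phi_-^{-1}(X)>n/5$. Put
$V=R^{-1}\Phi_-^{-1}(X)$. Since $\Psi_\pm^*=\Phi_\mp R$, we have
\[
  \Psi_+^*(V)=X\qquad\text{and}\qquad
  Y\coloneqq\Psi_-^*(V)=2\Phi_-^{-1}(X)-X .
\]
In particular $\rk Y>n/5-1\ge n/6$. Define scalar matrices
\[
  N_x^{uw}=\big[\langle V,G^w_{x,j}F^u_{x,i}\rangle\big]_{j,i},\qquad
  N^{uw}=\bigoplus_xN_x^{uw},\qquad
  N=[N^{uw}]_{w,u}.
\]
After permuting rows and columns, $N$ is a direct sum over $x$. Its $x$th
summand is a table of values of one bilinear form on
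$\CC^{n\times d_x}\times\CC^{d_x\times n}$. Hence $\rk N\le\sum_xnd_x=ns$.

\paragraph{Off the diagonal.}
For $u\ne w$, the entries of $N_x^{uw}$ are
$\langle X,Z^{uw}_{x,ji}\rangle=b^*Z^{uw}_{x,ji}\,a$. By \eqref{eq:small},
$\rk N^{uw}\le\sum_x2d_x=2s$.

\paragraph{On the diagonal.}
The entries of $N_x^{uu}$ are $\langle Y,Z^{uu}_{x,ji}\rangle$. The products
$G^u_{x,j}F^u_{x,i}$, over all $x,j,i$, are Kraus operators for $h$, whose Choi
operator is $\Psi_-\Psi_-^*$ by \eqref{eq:choi}. Multiplying this operator by
$\Psi_-^{-1}$ on the left and $(\Psi_-^*)^{-1}$ on the right, and applying the
result to $Y$, gives
\[
  Y=\sum_{x,j,i}\langle Z^{uu}_{x,ji},Y\rangle\,Z^{uu}_{x,ji}
   =\sum_{x,j,i}\overline{(N_x^{uu})_{ji}}\;Z^{uu}_{x,ji}.
\]
Write the complex conjugate of $N_x^{uu}$ as a sum of $\rk N_x^{uu}$ matrices
$[\xi_j\eta_i]_{j,i}$ of rank one. Each contributes
$\sum_{j,i}\xi_j\eta_iZ^{uu}_{x,ji}$ to $Y$, and this has rank at most
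$\rk Z_x^{uu}\le2s$. So $\rk Y\le2s\rk N^{uu}$, which gives
$\rk N^{uu}>n/(12s)$.

\paragraph{Conclusion.}
By subadditivity of rank, and since $n\ge2t^2$,
\[
  ns\ge\rk N\ge\sum_u\rk N^{uu}-\sum_{u\ne w}\rk N^{uw}
  >\frac{tn}{12s}-2st^2\ge\frac{tn}{12s}-ns .
\]
Thus $24s^2>t$, and $s>\sqrt t/5$. \qed

\end{document}
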